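# Gradient descent for symmetric quantum signal processing can be trapped at arbitrarily small target norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase factors of symmetric quantum signal processing can be computed by minimizing a non-convex least-squares cost from a fixed initial guess $\Phi^0$. Numerical evidence has suggested that local minima are always avoided once $\|f\|_\infty$ is below a constant independent of the degree of the target $f$. We prove that no such constant exists for gradient descent. For every $\varepsilon>0$ and every sufficiently large degree, there is an open set of targets with $\|f\|_\infty<\varepsilon$ for which the gradient flow from $\Phi^0$, and gradient descent with small steps, enter a component of a sublevel set that contains no global minimum. Throughout this component the uniform error is at least $(1-\varepsilon)\|f\|_\infty$. The proof treats the fine scales of the target as controls acting on the coarse scales of the flow, and shows that these controls can create a soliton.

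## 1 Introduction

A *target polynomial* is a real polynomial $f$ of degree $d$ and parity $d \bmod 2$ with $\|f\|_\infty:=\max_{[-1,1]}|f|<1$. Symmetric quantum signal processing (QSP) seeks phase factors $\Phi=(\phi_0,\dots,\phi_d)$, with $\phi_j=\phi_{d-j}$, for which $f$ equals
$$g(x,\Phi)=\operatorname{Re}\langle0|U(x,\Phi)|0\rangle,\qquad U(x,\Phi)=e^{i\phi_0Z}\prod_{j=1}^d e^{i\arccos(x)X}e^{i\phi_jZ}.$$
Here $X,Z$ are Pauli matrices. We identify $\Phi$ with its first $\tilde d=\lceil (d+1)/2\rceil$ entries. The optimization approach of [1, 4] minimizes
$$F(\Phi)=\frac1{\tilde d}\sum_{k=1}^{\tilde d}|g(x_k,\Phi)-f(x_k)|^2,\qquad x_k=\cos\frac{(2k-1)\pi}{4\tilde d},$$
starting from $\Phi^0=(\pi/4,0,\dots,0,\pi/4)$, where $g(\cdot,\Phi^0)=0$.

Although $F$ has many local minima, this initial guess works remarkably well. Wang, Dong and Lin [1] proved that projected gradient descent converges from $\Phi^0$ when $\|f\|_\infty=\mathcal O(1/d)$. They also proved that, for $\|f\|_\infty\le\frac12$, a global minimum called the maximal solution lies within distance $\frac{\pi}{\sqrt3}\|f\|_\infty$ of $\Phi^0$, whatever the degree. Together with their experiments, this suggests that a bound on $\|f\|_\infty$ independent of $d$ should suffice for convergence [1, Section 1.3].

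### 1.1 Main results

We show that this expectation is false for the gradient flow $\dot\Phi=-\nabla F(\Phi)$ and for gradient descent $\Phi^{\ell+1}=\Phi^\ell-\eta\nabla F(\Phi^\ell)$ on $\mathbb R^{\tilde d}$.

**Theorem 1 (Trapping from $\Phi^0$).** *For every $\varepsilon\in(0,1)$ there are constants $d_0,t_*,a_->0$ with the following property. For every $d\ge d_0$ there is a nonempty open set of target polynomials of degree $d$, all satisfying $a_-<\|f\|_\infty<\varepsilon$, and for each of them a union $\Omega$ of connected components of $\{F<1/(2\tilde d)\}$, such that:*

1. *Every $\Phi\in\Omega$ satisfies $\|g(\cdot,\Phi)-f\|_\infty\ge(1-\varepsilon)\|f\|_\infty$.*
2. *The gradient flow from $\Phi^0$ lies in $\Omega$ for all $t\ge t_*$.*
3. *For every step size $0<\eta\le1/(24\tilde d)$, gradient descent from $\Phi^0$ lies in $\Omega$ whenever $\ell\eta\ge t_*$.*

The number $24\tilde d$ is a global bound on the Hessian of $F$, so (3) covers the usual step size rule based on this bound. By (1), the final uniform error is essentially no smaller than the error of the initial guess.

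**Corollary 2 (Spurious basin).** *For these targets, the gradient flow from $\Phi^0$ converges to a critical point with $F>0$. The component of $\Omega$ containing this point contains a local minimum and no global minimum. No continuous path along which $F$ is nonincreasing can leave it.*

### 1.2 Background and related works

QSP was introduced in [2] and underlies the quantum singular value transformation [3]. After [1], a fixed point iteration was shown to converge when the $\ell^1$ norm of the Chebyshev coefficients of $f$ is below a constant [5], and Newton's method was found to be effective in practice [6]. The identification of QSP with the $\mathrm{SU}(2)$ nonlinear Fourier transform [7] led to stable direct algorithms for all $\|f\|_\infty<1$ [8, 9]. See [10] for a survey.

Two recent works are closest to our question. Alexis, Mnatsakanyan and Oganesyan [11] show that the inverse nonlinear Fourier transform is not uniformly Lipschitz. Poppel et al. [12] observe numerically that single-qubit circuits stall from random starts and train well from starts analogous to $\Phi^0$. Neither result decides where the trajectory from $\Phi^0$ ends.

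We use several known ideas.

- Multilinear expansions are standard in nonlinear Fourier analysis [7, 13].
- Lemma 7 is the spinor form of the Bloch equation, familiar from pulse design [14].
- Our barrier rests on the fact that roots of the factors of $1\pm g$ cross the unit circle only when $g$ touches $\mp1$. Compare [12, Proposition 5.5].
- The soliton of Lemma 8 is the McCall–Hahn pulse [15].
- The correction in Lemma 5 is a Lévy area, as in rough path theory [16].
- The invariance argument of Section 5.1 is due to Bony and Brezis [17, 18]. Lie brackets are a standard tool for approximate controllability [19].

The new step is to derive a control system from the dependence of the gradient flow on its target.

### 1.3 Discussion and open questions

The proof uses compactness and a long sequence of widely separated scales. It gives no useful bound on $d_0$, and it is consistent with the reported success of optimization on natural targets. It shows that smallness of $\|f\|_\infty$ alone cannot explain that success for gradient descent.

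We do not show that the limit in Corollary 2 is itself a local minimum, only that descent from it cannot reach a global one. Quasi-Newton methods and methods with long steps follow other trajectories and are not covered. It remains open whether they can be trapped from $\Phi^0$, and how fast $\|f\|_\infty$ may tend to zero with $d$ in Theorem 1.

## 2 Preliminaries

### 2.1 Notation

All measures are finite real measures on $[0,1]$, with total variation $\|\cdot\|_1$. Functions in $L^q=L^q(0,1)$ are identified with densities, so that $\|u\|_1\le\|u\|_2$. Weak convergence is tested against continuous functions. A bounded sequence of measures *concentrates* at $\bar s$ if its total variation outside each neighborhood of $\bar s$ tends to zero.

The symbol $\bar s$ always denotes a point of $[\frac12,\frac23]$, and $\chi_{\bar s}$ is the indicator of $[0,\bar s)$. We write
$$\hat\mu(\xi)=\int\cos(\xi s)\,d\mu(s),\qquad \omega(\mu,\nu)=\iint\operatorname{sgn}(y'-y)\,d\mu(y')\,d\nu(y),\qquad A(t)=1-e^{-t},$$
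with $\operatorname{sgn}0=0$.

### 2.2 The coefficient map

For odd $k$ and $r\in[0,1]^k$ with increasing rearrangement $r_{(1)}\le\dots\le r_{(k)}$, put
$$Y(r)=\big|r_{(1)}\pm(r_{(3)}-r_{(2)})\pm\dots\pm(r_{(k)}-r_{(k-1)})\big|.$$
We write $\mathbb E$ for the average over all choices of signs. For fixed signs, $Y$ is symmetric and takes values in $[0,1]$. In each variable it is continuous and piecewise linear, with slopes $\pm1$ and at most $2k$ pieces. With $\epsilon_k=(-1)^{(k-1)/2}$, define
$$\mathcal G(\mu)=\sum_{k\text{ odd}}\frac{\epsilon_k}{k!}\,\mathbb E\,Y_*(\mu^{\otimes k}),$$
where $Y_*$ is the pushforward. If $\mu$ has total mass $m$, then $\mathcal G(\mu)$ has total mass $\sin m$.

Let $s_j=1-2j/d$ for $0\le j<\tilde d$. To $\Phi$ we associate $\mu_\Phi=\sum_j\mu_j\delta_{s_j}$, where $\mu_j=-2(\phi_j-\phi_j^0)$, except that $\mu_j=-\phi_j$ if $s_j=0$. The measure $\mathcal G(\mu_\Phi)$ is again carried by the points $s_j$.

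**Lemma 3.** *We have $g(\cos\theta,\Phi)=\widehat{\mathcal G(\mu_\Phi)}(d\theta)$. Thus the mass of $\mathcal G(\mu_\Phi)$ at $s_j$ is the coefficient of the Chebyshev polynomial $T_{d-2j}$ in $g$.*

*Proof.* Let $\Psi=\Phi-\Phi^0$, and build $U(\cos\theta,\Psi)$ from the center outward. Each intermediate product has the form $u_0I+iu_1X+iu_3Z$, and at the end $g=-u_3$.

Multiplication on both sides by $e^{i\theta X}$ rotates $(u_0,u_1)$ by $2\theta$. Multiplication on both sides by $e^{i\psi_jZ}$ rotates $(u_0,u_3)$ by $2\psi_j$. So we start from $I$ at $s=0$, rotate $(u_0,u_1)$ at rate $\xi=d\theta$ as $s$ increases, and rotate $(u_0,u_3)$ by $-\mu_j$ at $s_j$.

Expand the latter rotations in power series. Only odd orders contribute to $u_3$. The term with generators at $r_{(1)}\le\dots\le r_{(k)}$ carries the factor
$$\epsilon_k\cos(\xi r_{(1)})\prod_{i}\cos\big(\xi(r_{(2i+1)}-r_{(2i)})\big)=\epsilon_k\,\mathbb E\cos(\xi Y(r)).$$
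Summing proves the claim. ∎

### 2.3 Multilinear estimates

The derivative of $\mathcal G$ in the direction of a function $u$, and its transpose, are
$$\begin{aligned}
D\mathcal G(\mu)u\,(y)&=\sum_k\frac{\epsilon_k}{(k-1)!}\,\mathbb E\int\sum_{s:\,Y(s,r)=y}u(s)\;d\mu^{\otimes(k-1)}(r),\\
D\mathcal G(\mu)^\top u\,(s)&=\sum_k\frac{\epsilon_k}{(k-1)!}\,\mathbb E\int u(Y(s,r))\;d\mu^{\otimes(k-1)}(r).
\end{aligned}\tag{1}$$
We also need the increment of $D\mathcal G^\top\rho$ when $\rho$ is a measure without atoms at $0$ and $1$. Define
$$K_k(\rho;u,\mu_3,\dots,\mu_k)(s)=\mathbb E\iint\sum_{s':\,Y(s,s',r)=y}u(s')\;d(\mu_3\otimes\dots\otimes\mu_k)(r)\,d\rho(y),$$
$$S(p,\rho;u)=\sum_{k\text{ odd}}\sum_{l=1}^{k-1}\frac{\epsilon_k}{l!\,(k-1-l)!}\,K_k(\rho;\underbrace{u,\dots,u}_{l},p,\dots,p).$$
For $\rho\in L^1$, a change of variables gives
$$S(p,\rho;u)=\big(D\mathcal G(p+u)-D\mathcal G(p)\big)^\top\rho.\tag{2}$$

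**Lemma 4.** *Let $1\le q\le\infty$. Each integral in (1), and each $K_k$, has $L^q$ norm at most $2k\|u\|_q$ times the product of the total variations of its other arguments. Moreover,*
$$S(p,\rho;u+w)=S(p,\rho;u)+S(p+u,\rho;w).\tag{3}$$

*Proof.* The bounds for (1) hold because $Y$ has at most $2k$ pieces of slope $\pm1$. For fixed $r$ and $y$, the set $\{(s,s'):Y=y\}$ is a finite union of segments of slope $\pm1$. It meets each horizontal or vertical line at most $2k$ times. This bounds $K_k$ on $L^1$ and $L^\infty$, hence on $L^q$.

Identity (3) follows from the binomial theorem once $K_k$ is known to be symmetric in those arguments after $\rho$ that are functions. For $\rho\in L^1$, this is the symmetry of $Y$. For general $\rho$, it suffices to take these functions in $C_c(0,1)$. Each solution of $Y=y$ is a crossing or a turning point, so the sum over solutions is the mean of its one-sided limits in $y$. We may therefore approximate $\rho$ by convolution with an even mollifier. ∎

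Summing the series, if $\mu,\mu',p,u$ have total variation at most $R$, we obtain
$$\begin{gathered}
\|D\mathcal G(\mu)-I\|\le Ce^{CR}\|\mu\|_1^2,\qquad \|D\mathcal G(\mu)-D\mathcal G(\mu')\|\le Ce^{CR}\|\mu-\mu'\|_1,\\
\|\mathcal G(\mu)-\mathcal G(\mu')\|_1\le Ce^{CR}\|\mu-\mu'\|_1,\qquad \|S(p,\rho;u)\|_q\le Ce^{CR}\|\rho\|_1\|u\|_q.
\end{gathered}\tag{4}$$
The operator norms are on any $L^q$. We often combine these bounds with $\mathcal G(p+u)-\mathcal G(p)=\int_0^1D\mathcal G(p+\tau u)u\,d\tau$.

The next lemma is the source of the trapping. A concentrated cluster of phase factors acts like an atom, except for one extra scalar.

**Lemma 5 (Concentration).**

*(a) If $\mu_n\to\mu$ weakly, then $\mathcal G(\mu_n)\to\mathcal G(\mu)$ weakly. Also $D\mathcal G(\mu_n)\to D\mathcal G(\mu)$ strongly on $L^2$, and likewise for the transposes.*

*(b) If $p_n,\rho_n$ concentrate at $\bar s$, with masses tending to $m,\bar\rho$, then for each $u\in L^2$,*
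$$S(p_n,\rho_n;u)+\tfrac12\,\omega(\mathcal G(p_n),\rho_n)\,\chi_{\bar s}u\longrightarrow S(m\delta_{\bar s},\bar\rho\,\delta_{\bar s};u)\quad\text{in }L^2.$$

**Lemma 6 (Linearization at an atom).** *Identify a function supported in $(\bar s-\frac14,\bar s+\frac14)$ with the pair $(u(\bar s-y),u(\bar s+y))$, $y>0$. Then $D\mathcal G(m\delta_{\bar s})$, its transpose, and the part of $S(m\delta_{\bar s},\bar\rho\,\delta_{\bar s};u)$ linear in $u$ act by $J$, $J^\top$ and $-\bar\rho\sin(m)B$ respectively, where*
$$J=J(m)=\begin{pmatrix}\cos m&\frac{\cos m-1}2\\0&\frac{\cos m+1}2\end{pmatrix},\qquad B=\begin{pmatrix}\frac12&\frac12\\ \frac12&1\end{pmatrix}.$$

Both lemmas are proved in Appendix A.

### 2.4 A factorization and a soliton

For $\kappa\in\mathbb R$, let
$$\Pi_\mu(\kappa)=\sum_{k\ge0}\frac{(-1)^{\lfloor k/2\rfloor}}{2^kk!}\int e^{-\kappa(r_{(k)}-r_{(k-1)}+r_{(k-2)}-\cdots)}\,d\mu^{\otimes k}(r).$$
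This is continuous in $\kappa$ and continuous under weak convergence of $\mu$. It is locally Lipschitz in $\|\cdot\|_1$, uniformly in $\kappa\ge0$. If $\mu$ has mass $m$, then $\Pi_\mu(0)=\cos\frac m2+\sin\frac m2$. If $\mu\in L^1$, then $\Pi_\mu(\kappa)\to1$ as $\kappa\to\infty$.

**Lemma 7.** *We have $1+\widehat{\mathcal G(\mu)}(i\kappa)=\Pi_\mu(\kappa)\Pi_\mu(-\kappa)$.*

**Lemma 8.** *There is $u_*\in L^2$, supported in $[0,\frac12]$, with $\|u_*\|_1\le\pi$, $\Pi_{u_*}(0)<0$ and $\|\mathcal G(u_*)\|_2<\frac18$.*

Both lemmas are proved in Appendix B.

## 3 Driven gradient flows

### 3.1 Sketch of the proof

1. As $d\to\infty$, the gradient flow becomes a flow on $L^2$. We construct a small target and a region of large uniform error that is surrounded by an energy barrier.
2. The flow enters this region if we add an artificial term $\lambda(t)\chi_{1/2}u$. This property survives perturbations of the artificial term.
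3. A narrow packet of Chebyshev coefficients changes the artificial terms felt by all coarser scales. The change is described by explicit vector fields on a space of functions of time.
4. Lie brackets of these fields generate a dense set of functions $\lambda$. So the artificial term can be replaced by finitely many packets. Their scales are widely separated, which keeps $\|f\|_\infty$ small.
5. We discretize.

### 3.2 An energy barrier

Fix $\varepsilon$, and choose $M\ge8$ with $e^{-1/M}>1-\varepsilon/2$. For small $a>0$, set
$$\gamma=a^{3/2},\quad\kappa_*=M/a^2,\quad a_-=ae^{-1/M}-6\gamma,\quad a_+=a+6\gamma,$$
$$h_{\mathrm e}=\frac{M^2}{a}\mathbf 1_{[1-a^2/M^2,\,1]},\qquad h_*=h_{\mathrm e}+\gamma u_*.$$
Then $\|h_{\mathrm e}\|_1=a$ and $\|h_{\mathrm e}\|_2=M$. We take $a$ so small that:

- $a_+<\varepsilon$ and $a_-\ge\max\{a/2,(1-\varepsilon)a_+\}$;
- $\|D\mathcal G(\mu)-I\|\le\frac1{20}$ on every $L^q$ whenever $\|\mu\|_1\le\gamma$;
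- Lemma 11 below holds.

Call a measure $H$ *admissible* if $\sup_{\mathbb R}|\hat H-\hat h_*|<\gamma$. Let
$$\mathcal R=\{\mu:\ \Pi_\mu(0)<0<\Pi_\mu(\kappa_*)\}.$$

**Lemma 9.** *If $H$ is admissible, then*
$$\sup_{\mathbb R}|\hat H|<a_+,\qquad \hat H(i\kappa)>a_-\cosh\kappa\quad(0\le\kappa\le\kappa_*).\tag{5}$$
*A continuous path of measures that starts in $\mathcal R$ and satisfies $\|\mathcal G(\mu)-H\|_2\le1$ stays in $\mathcal R$.*

*Proof.* The first bound follows from $\|h_*\|_1\le a+\pi\gamma$. The entire function $\hat H-\hat h_*$ has exponential type at most $1$. By the Phragmén–Lindelöf theorem, its modulus at $i\kappa$ is at most $\gamma e^\kappa\le2\gamma\cosh\kappa$. Also $\hat h_*(i\kappa)\ge(ae^{-1/M}-\pi\gamma)\cosh\kappa$ for $0\le\kappa\le\kappa_*$. This proves (5).

We have $\|\cosh(\kappa\,\cdot)\|_2\le\sqrt{2/\kappa}\cosh\kappa$ and $\sqrt{2/\kappa_*}\le a/2$. Hence
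$$1+a_-\cosh\kappa>\|\cosh(\kappa\,\cdot)\|_2\qquad\text{for }\kappa\in\{0,\kappa_*\}.\tag{6}$$
If $\Pi_\mu$ vanishes at one of these two points, then $\widehat{\mathcal G(\mu)}(i\kappa)=-1$ there by Lemma 7. Now (5), (6) and the Cauchy–Schwarz inequality give $\|\mathcal G(\mu)-H\|_2>1$. ∎

### 3.3 Drivers

A *driver* is a pair $(p,\Lambda)$. Here $p(t)$, $t\in[0,\infty]$, is a $\|\cdot\|_1$-continuous path in $\mathbb R\delta_{\bar s}+L^1$, and $\Lambda(t,s)$ is a measurable function. We require the *size*
$$\sup_t\|p(t)\|_1+\int_0^\infty e^t\big(\|p(t)-p(\infty)\|_1+\|\Lambda(t)\|_\infty\big)^2dt$$
to be finite. Put $\rho(t)=\mathcal G(p(t))-\mathcal G(p(\infty))$. The *driven flow* with target $h\in L^2$ is the solution in $L^2$ of
$$\dot u=-D\mathcal G(p+u)^\top\big(\mathcal G(p+u)-\mathcal G(p)-h\big)-S(p,\rho;u)+\Lambda u,\qquad u(0)=0.\tag{7}$$
By (3) and (4), the right side is Lipschitz on bounded sets, with constant $C+\|\Lambda(t)\|_\infty$. For the zero driver, (7) is the gradient flow of $\frac12\|\mathcal G(u)-h\|_2^2$.

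**Definition 10.** A driver is *trapping* if, for some $h\in L^2$:

1. $H=\mathcal G(p(\infty))+h$ is admissible;
2. the driven flow exists for all time, and $\|u(t)\|_2=\mathcal O(\sqrt t)$ as $t\to\infty$;
3. $\limsup_{t\to\infty}\|\mathcal G(p(\infty)+u(t))-H\|_2<\frac12$;
4. $p(\infty)+u(t)\in\mathcal R$ for all large $t$.

Our goal is to show that the zero driver is trapping.

**Lemma 11.** *For small $a$, there is a bounded, compactly supported $\lambda(t)$ such that $(0,\lambda\chi_{1/2})$ is trapping.*

*Proof.* Take $h=h_*$, and fix $t_1$ with $Me^{-t_1}<\frac18$. Constants in this proof may depend on $M$ but not on $a$.

Let $\lambda=0$ on $[0,t_1]$. While $\|u\|_1\le1$, (4) gives
$$\|\dot u+u-h_*\|_q\le C\|u\|_1^2(\|u\|_q+\|h_*\|_q).$$
With $q=1$, this gives $\|u\|_1=\mathcal O(a)$ on $[0,t_1]$. With $q=2$, it then gives $u(t_1)=A(t_1)h_*+\mathcal O(a^2)$ in $L^2$.

Next let $\lambda=-\tau^{-1}\log(\gamma A(t_1))$ on $(t_1,t_1+\tau)$, and $\lambda=0$ afterward. As $\tau\to0$, this pulse multiplies $u$ on $[0,\frac12)$ by $1/(\gamma A(t_1))$ and leaves the rest unchanged. So for small $\tau$,
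$$u(t_1+\tau)=u_*+A(t_1)h_{\mathrm e}+\mathcal O(a^{1/2})\quad\text{in }L^2.$$
This function is within $\mathcal O(a^{1/2})$ of $u_*$ in $L^1$, and $\kappa_*\to\infty$ as $a\to0$. Hence it lies in $\mathcal R$ for small $a$.

Write $w=A(t_1)h_{\mathrm e}$. By (4), in $L^2$ we have $\mathcal G(w)=w+\mathcal O(a^2)$ and
$$\mathcal G(u_*+w)-\mathcal G(w)-\mathcal G(u_*)=\int_0^1\big(D\mathcal G(w+\sigma u_*)-D\mathcal G(\sigma u_*)\big)u_*\,d\sigma=\mathcal O(a).$$
Therefore $\|\mathcal G(u(t_1+\tau))-h_*\|_2\le\frac18+\frac18+\mathcal O(a^{1/2})<\frac12$.

From then on, (7) is a gradient flow. The residual decreases and $\dot u$ is square integrable in time, which gives conditions 2 and 3. Lemma 9 gives condition 4. ∎

### 3.4 Stability of trapping

**Lemma 12.** *Suppose that $(m\delta_{\bar s},\Lambda)$ is trapping. Let $(p_n,\Lambda_n)$ be drivers of bounded size, and put*
$$\mathcal A_n(t)=\tfrac12\,\omega\big(\mathcal G(p_n(\infty)),\mathcal G(p_n(t))\big).$$
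*Assume that:*

1. *for each $t\in[0,\infty]$, $p_n(t)$ concentrates at $\bar s$ and its mass tends to $m(t)$;*
2. *for almost every $t$, multiplication by $\Lambda_n(t)+\mathcal A_n(t)\chi_{\bar s}$ converges strongly on $L^2$ to multiplication by $\Lambda(t)$;*
3. $\limsup_n\|\mathcal G(p_n(\infty))\|_1<\gamma$.

*Then $(p_n,\Lambda_n)$ is trapping for all large $n$.*

*Proof.* Write $p=m\delta_{\bar s}$, and let $h,H,u$ be as in Definition 10. Let $u_n$ be the flow of $(p_n,\Lambda_n)$ with the same $h$, and let $H_n=\mathcal G(p_n(\infty))+h$.

*Admissibility.* We have $\hat H_n\to\hat H$ locally uniformly. Outside a large interval, $|\hat H_n-\hat h_*|$ stays uniformly below $\gamma$, by assumption 3 and the Riemann–Lebesgue lemma for $h-h_*$. So $H_n$ is admissible for large $n$.

*Finite times.* Since $\omega$ is antisymmetric, $\mathcal A_n=\frac12\omega(\mathcal G(p_n),\rho_n)$. By Lemma 5, the difference of the two right sides of (7), evaluated at $u(t)$, tends to zero for almost every $t$. It is bounded in $L^2(0,T;L^2)$, so it tends to zero in $L^1(0,T;L^2)$. Gronwall's inequality gives $u_n(T)\to u(T)$ for each fixed $T$.

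*Long times.* Put $E_n(w)=\frac12\|\mathcal G(p_n(\infty)+w)-H_n\|_2^2$, and define $E$ in the same way from $p$ and $H$. By (4),
$$\dot u_n=-\nabla E_n(u_n)+e_n,\qquad\|e_n\|_2\le C\beta_n(t)e^{C\|u_n\|_2},$$
where $\beta_n=\|p_n(t)-p_n(\infty)\|_1+\|\Lambda_n(t)\|_\infty$ and $C$ is independent of $n$. Consequently
$$\tfrac{d}{dt}E_n(u_n)\le-\tfrac12\|\dot u_n\|_2^2+\tfrac12\|e_n\|_2^2.$$
There are $R,\theta>0$ such that, for all large $T$,
$$\|u(T)\|_2<R\sqrt T,\qquad E(u(T))<\tfrac18-2\theta,\qquad p(\infty)+u(T)\in\mathcal R.$$
Fix such a $T$, so large that also
$$C^2\,\sup_{t\ge T}e^{-t+2C(R+1)\sqrt t}\ \sup_n\int_0^\infty e^t\beta_n^2\,dt<2\theta.$$
For large $n$, the three conditions at time $T$ hold for $u_n,E_n,p_n$ as well. As long as $\|u_n(t)\|_2\le(R+1)\sqrt t$, we obtain
$$E_n(u_n(t))+\tfrac12\int_T^t\|\dot u_n\|_2^2<\tfrac18-\theta.$$
This implies $\|u_n(t)\|_2\le R\sqrt T+\frac12\sqrt t$. So both bounds hold for all $t\ge T$, which gives conditions 2 and 3 of Definition 10. Lemma 9 gives condition 4. ∎

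## 4 Adding one scale to the target

### 4.1 The state space

For a Banach space $\mathcal B$, let $\mathcal X(\mathcal B)$ be the space of continuous paths $b:[0,\infty]\to\mathcal B$ with finite norm
$$\|b(\infty)\|+\sup_{t<\infty}e^{3t/4}\|b(t)-b(\infty)\|.$$
Let $\mathcal X_0(\mathcal B)$ be the subspace where $b(\infty)=0$. Bounded multilinear maps act pointwise on these spaces with the same bounds.

Suppose that $\mathcal L(t)$ is an operator-valued path of this class, with $\|\mathcal L(\infty)-I\|\le\frac18$. The propagator of $\dot u=-\mathcal Lu$ then has norm at most $Ce^{-7(t-t')/8}$. Subtracting the stationary solution $\mathcal L(\infty)^{-1}b(\infty)$ shows that the solution operator $b\mapsto u$ of
$$\dot u=-\mathcal L(t)u+b,\qquad u(0)=0,\tag{8}$$
is bounded on $\mathcal X(\mathcal B)$. By a Neumann series, it depends smoothly on $\mathcal L$.

A *state* is an element $z=(m,\lambda)$ of
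$$\mathcal U=\{(m,\lambda)\in\mathcal X(\mathbb R)\times\mathcal X_0(\mathbb R):\ |m(\infty)|<\gamma/2\}.$$
Write $c=\sin m(\infty)$ and $J=J(m(t))$. For $v=(v_-,v_+)\in\mathbb R^2$, solve
$$\dot{\mathbf u}=-J^\top(J\mathbf u-v)+(\sin m-c)\sin(m)\,B\mathbf u+\lambda\,(\mathbf u_-,0)^\top,\qquad \mathbf u(0)=0,\tag{9}$$
and put $\mathbf w=J\mathbf u$. This defines a smooth vector field on $\mathcal U$,
$$\Xi_v(z)=\Big(\mathbf u_-+\mathbf u_+,\ \ \tfrac12\big[c\,(\mathbf w_--\mathbf w_+)-\sin(m)\,(v_--v_+)\big]\Big).\tag{10}$$
Its second component vanishes at $t=\infty$, because $\mathbf w(\infty)=v$.

### 4.2 The renormalization step

Fix $\bar s$, and fix $\Lambda_0\in\mathcal X_0(L^\infty)$ vanishing for all $t$ on a neighborhood of $\bar s$. Each state gives a driver
$$\mathcal D_z=(m\delta_{\bar s},\ \lambda\chi_{\bar s}+\Lambda_0).$$
The fields $\Xi_v$ do not depend on $\bar s$ or $\Lambda_0$.

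**Proposition 13.** *Fix $v$. For $z\in\mathcal U$ and small real $\sigma$, there is a state*
$$\tilde z=z+\sigma\,\Xi_v(z)+\mathcal O(\sigma^2)$$
*such that $\mathcal D_z$ is trapping whenever $\mathcal D_{\tilde z}$ is. The threshold for $\sigma$ and the implied constant are locally uniform in $z$.*

*Proof.* Write $\mathcal D_z=(p,\Lambda)$. For $v\in\mathbb R^2$ and large $n$, let
$$[v]_n=n\,v_-\mathbf 1_{(\bar s-1/n,\,\bar s)}+n\,v_+\mathbf 1_{(\bar s,\,\bar s+1/n)}.$$
We first study the flow $u_n$ of $\mathcal D_z$ with the narrow target $h_n=\sigma[v]_n$.

*Step 1: existence.* Write (7) as
$$\dot u=-\mathcal L(t)u+D\mathcal G(p)^\top h_n+\mathcal Q(u),$$
where $\mathcal Q$ collects the terms of degree at least two in $(u,h_n)$. Here $\mathcal L(\infty)=D\mathcal G(p(\infty))^\top D\mathcal G(p(\infty))$ is within $\frac18$ of $I$.

We have $\mathcal Q(0)=0$. On a ball of radius $\mathcal O(\sigma)$ in $\mathcal X(L^1)$, Lemma 4 and (2) give
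$$\|\mathcal Q(u)-\mathcal Q(u')\|_{\mathcal X(L^q)}\le C|\sigma|\,\|u-u'\|_{\mathcal X(L^q)},\qquad q=1,2.$$
Indeed, in each term we put $u-u'$ in $L^q$ and all other factors, including $h_n$, in total variation. Thus $C$ is independent of $n$.

The Picard iteration based on (8) therefore converges in $\mathcal X(L^1)$ uniformly in $n$, and in $\mathcal X(L^2)$ for each $n$. By Lemma 6, its first iterate is $\sigma[\mathbf u]_n$. With $p_n=p+u_n$, we obtain
$$u_n=\sigma[\mathbf u]_n+\mathcal O(\sigma^2),\qquad \mathcal G(p_n)=\sin(m)\,\delta_{\bar s}+\sigma[\mathbf w]_n+\mathcal O(\sigma^2),\tag{11}$$
where the errors are in $\mathcal X(L^1)$ and are uniform in $n$.

The right side of (7) converges as $t\to\infty$, and its limit vanishes because $u_n(t)$ converges. Since $\|p_n(\infty)\|_1<\gamma$, the operator $D\mathcal G(p_n(\infty))^\top$ is invertible. Hence
$$\mathcal G(p_n(\infty))=c\,\delta_{\bar s}+h_n.\tag{12}$$

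*Step 2: concentration.* If all arguments of $Y$ are within $\tau$ of $\bar s$, then $Y$ is within $k\tau$ of $\bar s$. If $Y$ and all its arguments except one, say $s$, are within $\tau$ of $\bar s$, then $|s-\bar s|\le k\tau$. The latter holds because $Y(s,\bar s,\dots,\bar s)\in\{s,2\bar s-s\}$.

By Lemma 6, $\mathcal L$ preserves support in small symmetric neighborhoods of $\bar s$. So each Picard iterate, computed with a finite truncation of $\mathcal Q$, is supported within $\mathcal O(1/n)$ of $\bar s$. These functions approximate $u_n$ in $\mathcal X(L^1)$ uniformly in $n$. Thus $p_n(t)$ concentrates at $\bar s$ for each $t\in[0,\infty]$.

*Step 3: the new state.* Let $m_n(t)$ be the mass of $p_n(t)$, and define $\mathcal A_n$ as in Lemma 12. Substituting (11) and (12) gives
$$(m_n,\lambda+\mathcal A_n)=z+\sigma\,\Xi_v(z)+\mathcal O(\sigma^2)$$
in the norm of the state space. These functions are equicontinuous, because $\|\dot u_n\|_1$ is uniformly bounded. A subsequence converges uniformly on $[0,\infty]$ to a state $\tilde z$ satisfying the same estimate.

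*Step 4: combining the scales.* Suppose that $\mathcal D_{\tilde z}$ is trapping. The drivers $(p_n,\Lambda)$ have bounded size, and (12) gives assumption 3 of Lemma 12. By that lemma, $(p_n,\Lambda)$ is trapping for some $n$. Let $h$ be its target and $w$ its flow.

We claim that $u_n+w$ is the flow of $\mathcal D_z$ with target $h_n+h$. Put $\rho'=\mathcal G(p_n)-\mathcal G(p)-h_n$, which lies in $L^1$. Take the right side of (7) for $\mathcal D_z$ at $(u_n+w,h_n+h)$, and subtract its value at $(u_n,h_n)$. By (2) and (3), the result is
$$-D\mathcal G(p_n+w)^\top\big(\mathcal G(p_n+w)-\mathcal G(p_n)-h\big)-S(p_n,\rho+\rho';w)+\Lambda w.$$
By (12), $\rho+\rho'=\mathcal G(p_n)-\mathcal G(p_n(\infty))$. So this expression is $\dot w$, which proves the claim.

By (12) again, the measure $H$ is the same for the two flows. The measures $p(\infty)+u_n(t)+w(t)$ and $p_n(\infty)+w(t)$ differ by $\mathcal O(e^{-3t/4})$ in $L^2$. By (4), along the segment joining them, $\mathcal G$ varies by $\mathcal O(e^{C\sqrt t-3t/4})$ in $L^2$. This gives conditions 1–3 of Definition 10 for $\mathcal D_z$. Lemma 9, applied to the segment, gives condition 4. ∎

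## 5 Removing the driver

### 5.1 Invariance under Lie brackets

With $\bar s$ and $\Lambda_0$ fixed, let $\mathcal N\subset\mathcal U$ be the set of states $z$ for which $\mathcal D_z$ is *not* trapping. It is relatively closed by Lemma 12, since $\mathcal A_n=0$ for drivers of the form $\mathcal D_z$.

**Lemma 14.** *The local flow of every field in the Lie algebra generated by the $\Xi_v$ preserves $\mathcal N$.*

*Proof.* Call a smooth field $\Xi$ *tangent* if
$$\operatorname{dist}(z+\sigma\Xi(z),\mathcal N)=\mathcal O(|\sigma|^{3/2})$$
locally uniformly for $z\in\mathcal N$. By Proposition 13, each $\Xi_v$ is tangent.

For a tangent field, we can form Euler polygons with step $\sigma$, vertices in $\mathcal N$, and error $\mathcal O(|\sigma|^{3/2})$ per step. They converge to the integral curve. Since $\mathcal N$ is closed, the flow preserves $\mathcal N$ in both time directions.

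Composing two such flows shows that linear combinations of tangent fields are tangent. With $[\Xi,\Xi']=D\Xi'\,\Xi-D\Xi\,\Xi'$, we also have
$$e^{-\sigma\Xi'}e^{-\sigma\Xi}e^{\sigma\Xi'}e^{\sigma\Xi}z=z+\sigma^2[\Xi,\Xi'](z)+\mathcal O(\sigma^3).$$
Interchanging $\Xi$ and $\Xi'$ gives the opposite sign. So brackets of tangent fields are tangent. ∎

### 5.2 Computing the brackets

Define
$$\zeta(t)=-e^{-t}\int_0^tA(t')^2\,dt',\qquad (V\lambda)(t)=\int_0^te^{-(t-t')}A(t')\lambda(t')\,dt'.$$

**Lemma 15.** *For each $\lambda\in\operatorname{span}\{V^j\zeta:j\ge0\}$, the Lie algebra contains a field whose integral curve from $0$ has the form $(0,\lambda_\sigma)$, with $\lambda_\sigma=\sigma\lambda+\mathcal O(\sigma^2)$.*

*Proof.* Let $\iota(m,\lambda)=(-m,\lambda)$. Equation (9) is unchanged by $\iota$, so $\Xi_v(\iota z)=-\iota\,\Xi_v(z)$. Brackets of an even number of the $\Xi_v$ therefore commute with $\iota$. The flows of their linear combinations preserve $\{m=0\}$. It suffices to find such a bracket with value $(0,\pm V^j\zeta)$ at $0$.

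Let $\Xi_1=\Xi_{(1,-1)}$ and $\Xi_2=\Xi_{(0,1)}$. Let $z(\sigma)=(m,\lambda)$ be the integral curve of $\Xi_2$ from $0$. By the symmetry, $m$ is odd in $\sigma$ and $\lambda$ is even. Both columns of $J$ sum to $\cos m$, so $c=\sigma$ along this curve. From (9) and (10), $m=\sigma A+\mathcal O(\sigma^3)$, and then $\lambda=\mathcal O(\sigma^4)$. In particular,
$$J=I-\sigma^2A^2N+\mathcal O(\sigma^4),\qquad N=\begin{pmatrix}\frac12&\frac14\\0&\frac14\end{pmatrix}.$$

At $z(\sigma)$, and for any $v$, the solution of (9) is $\mathbf u=Av+\sigma^2\mathbf u_2+\mathcal O(\sigma^4)$, where
$$\dot{\mathbf u}_2+\mathbf u_2=A^3Nv+A^2(A-1)(N^\top+B)v.$$
Since $\dot\zeta+\zeta=A^2(A-1)$, we find
$$\mathbf u_2=A^3Nv+\zeta\,\Gamma v,\qquad \mathbf w=Av+\sigma^2\zeta\,\Gamma v+\mathcal O(\sigma^4),\qquad\Gamma=3N+N^\top+B=\begin{pmatrix}\frac52&\frac54\\ \frac34&2\end{pmatrix}.$$

For $v=(0,1)$, the entries of $Nv$ sum to $\frac12$ and those of $\Gamma v$ sum to $\frac{13}4$. Integrating the first component of (10) in $\sigma$ gives
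$$m=\sigma A+\sigma^3\big(\tfrac16A^3+\tfrac{13}{12}\zeta\big)+\mathcal O(\sigma^5),\qquad\sin m=\sigma A+\tfrac{13}{12}\sigma^3\zeta+\mathcal O(\sigma^5).$$
For $v=(1,-1)$, we have $Nv=\frac14v$ and $\Gamma v=\frac54v$. Therefore
$$\Xi_1(z(\sigma))=\big(0,\ (\tfrac54-\tfrac{13}{12})\sigma^3\zeta\big)+\mathcal O(\sigma^4)=\tfrac{\sigma^3}6(0,\zeta)+\mathcal O(\sigma^4).$$
Pulling back by the flow of $\Xi_2$ and differentiating three times at $\sigma=0$ gives
$$[\Xi_2,[\Xi_2,[\Xi_2,\Xi_1]]](0)=(0,\zeta).$$

Finally, $\Xi_1(0)=0$, and linearizing (9) and (10) gives
$$D\Xi_1(0)(m,\lambda)=\big(V\lambda,\ m(\infty)A-m\big).$$
So if $\Xi(0)=(0,\lambda)$, then $[[\Xi,\Xi_1],\Xi_1](0)=D\Xi_1(0)^2(0,\lambda)=(0,-V\lambda)$. Induction on $j$ finishes the proof. ∎

**Lemma 16.** *The span of $\{V^j\zeta:j\ge0\}$ is dense in $L^2((0,\infty),e^tdt)$.*

*Proof.* Use the variable $\tau=\int_0^tA$, which satisfies $\tau\le t$. Let $\vartheta(\tau)=dA/d\tau=(1-A)/A$. This function is positive and has integral $1$. It is decreasing and convex, because $d\vartheta/d\tau=-(1-A)/A^3$ is negative and increasing.

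After multiplication by $e^t$, the operator $V$ becomes integration in $\tau$. Hence
$$e^tV^j\zeta(t)=-\int_0^\tau\frac{(\tau-\tau')^{j+1}}{(j+1)!}\,\vartheta(\tau')\,d\tau'.$$
Suppose that $\psi$ is orthogonal to every $V^j\zeta$. Put $G(\tau)=\int_{t(\tau)}^\infty\psi\,dt$, so that $|G(\tau)|\le Ce^{-\tau/2}$. Integration by parts shows that all moments on $(0,\infty)$ of
$$G_1(y)=\int_0^\infty G(y+\tau)\vartheta(\tau)\,d\tau$$
vanish. Since $G_1$ decays exponentially, $G_1=0$.

Extend $G$ by zero to $\mathbb R$. Then
$$0=2\int_0^\infty GG_1=\iint G(y)G(y')\,\vartheta(|y-y'|)\,dy\,dy'.$$
The Fourier transform of $\vartheta(|\cdot|)$ is nonnegative, because a convex decreasing integrable function is a positive mixture of the functions $(b-\tau)_+$ (Pólya's criterion). It is strictly positive near $0$. So the Fourier transform of $G$ vanishes near $0$. Being analytic, it vanishes identically, and $\psi=0$. ∎

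### 5.3 The undriven flow

**Theorem 17.** *The zero driver is trapping.*

*Proof.* Suppose not. Let $\lambda$ and $\lambda_\sigma$ be as in Lemma 15. For large $n$ and $0\le k\le n$, put
$$\bar s_k=\frac12+\frac k{n^2},\qquad\Lambda^{n,k}=\lambda_{1/n}\sum_{i=1}^k\chi_{\bar s_i}.$$

We claim that no $(0,\Lambda^{n,k})$ is trapping. For $k=0$, this is our assumption. For the inductive step, apply Lemma 14 with $\bar s=\bar s_k$ and $\Lambda_0=\Lambda^{n,k-1}$, which vanishes near $\bar s_k$. The state $0$ lies in $\mathcal N$, so $(0,\lambda_{1/n})$ does too.

The drivers $(0,\Lambda^{n,n})$ have bounded size. For each $t$, $\Lambda^{n,n}(t)\to\lambda(t)\chi_{1/2}$ boundedly and almost everywhere. By Lemma 12, $(0,\lambda\chi_{1/2})$ is not trapping.

Now use Lemma 16 to approximate the function in Lemma 11 by such $\lambda$, both in $L^2(e^tdt)$ and almost everywhere. By Lemma 12, the approximating drivers are eventually trapping. This is a contradiction. ∎

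## 6 Proof of Theorem 1

Theorem 17 provides an admissible $h\in L^2$ and a time $t_*>0$ such that the solution of
$$\dot u=-4\,D\mathcal G(u)^\top(\mathcal G(u)-h),\qquad u(0)=0,\tag{13}$$
satisfies $u(t_*)\in\mathcal R$ and $\|\mathcal G(u(t_*))-h\|_2<\frac12$.

### 6.1 The targets

Let $I_j=(1-\frac{j+1}{\tilde d},1-\frac j{\tilde d}]$. The $L^2$ norm and $L^2$ convergence of a lattice measure $\sum_j\mu_j\delta_{s_j}$ will refer to the step function equal to $\tilde d\mu_j$ on $I_j$. Since $I_j$ lies within $\mathcal O(1/d)$ of $s_j$, convergence in this sense implies weak convergence of the measures.

Consider all polynomials $f=\sum_jh_jT_{d-2j}$ of exact degree $d$ for which $h^d=\sum_jh_j\delta_{s_j}$ is at $L^2$ distance less than $1/d$ from $\sum_j(\int_{I_j}h)\delta_{s_j}$. They form a nonempty open set. The limits below hold for every sequence of such targets, and hence uniformly over these sets.

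We have $\hat h^d\to\hat h$ locally uniformly on $\mathbb C$. The convergence is also uniform for real $|\xi|\le\pi d/2$. Indeed, for a function in $C_c^1(0,1)$, integration and summation by parts show that its transform and that of its discretization are both $\mathcal O(1/|\xi|)$ in this range. The general case follows by approximation in $L^1$.

Since $f(\cos\theta)=\hat h^d(d\theta)$ and $f$ has definite parity, (5) gives, for large $d$,
$$\|f\|_\infty<a_+,\qquad f(\cosh(\kappa/d))>a_-\cosh\kappa\quad(0\le\kappa\le\kappa_*).\tag{14}$$
In particular, $a_-<\|f\|_\infty<\varepsilon$.

### 6.2 The trap

Let $e=\mathcal G(\mu_\Phi)-h^d$, with masses $e_j$. By Lemma 3 and the discrete orthogonality of Chebyshev polynomials, $F=\frac12\sum_je_j^2$, except that a term with $s_j=0$ is counted twice. Thus
$$\frac{\|e\|_2^2}{2\tilde d}\le F\le\frac{\|e\|_2^2}{\tilde d}.\tag{15}$$
Define
$$\Omega=\{\Phi:\ F(\Phi)<1/(2\tilde d),\ \mu_\Phi\in\mathcal R\}.$$
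Suppose that $\Pi_{\mu_\Phi}(\kappa)=0$ for some $\kappa\in\{0,\kappa_*\}$. Lemma 7 and (14) give
$$1+a_-\cosh\kappa<|\hat e(i\kappa)|\le\|e\|_2\big(\|\cosh(\kappa\,\cdot)\|_2+o(1)\big).$$
By (6) and (15), this forces $F>1/(2\tilde d)$ for large $d$. So $\Omega$ is a union of components of $\{F<1/(2\tilde d)\}$.

If $\Phi\in\Omega$, then $\Pi_{\mu_\Phi}$ has a zero $\kappa\in(0,\kappa_*)$. At $x=\cosh(\kappa/d)>1$, we have $g(x,\Phi)=-1$ and $f(x)>a_-T_d(x)$. Every real polynomial $P$ of degree at most $d$ satisfies Chebyshev's inequality $|P(x)|\le\|P\|_\infty T_d(x)$ for $x\ge1$. Hence
$$\|g(\cdot,\Phi)-f\|_\infty>a_-\ge(1-\varepsilon)\|f\|_\infty.$$
This proves (1).

### 6.3 The trajectories

In the variable $\mu=\mu_\Phi$, the gradient flow of $F$ is
$$\dot\mu=-4\,D_1\,D\mathcal G(\mu)^\top D_2\,(\mathcal G(\mu)-h^d),\qquad\mu(0)=0.\tag{16}$$
Here $D_1$ and $D_2$ are identity matrices, except for the entries $\frac14$ and $2$, respectively, at a site with $s_j=0$. Changing one cell does not affect $L^2$ limits. Formulas (1) and the bounds of Lemma 4 hold on the lattice by the same counting of solutions. So the right side of (16) is Lipschitz on $L^2$-bounded sets, uniformly in $d$.

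To check consistency, suppose that $\mu^d\to w$ in $L^2$, and let $v\in C_c(0,1)$. Each integrand in (1), with $u=v$, is bounded and piecewise continuous in the output variable. Its number of pieces and its modulus of continuity on each piece are uniform in $r$. Sampling it on the lattice therefore causes an $L^2$ error that tends to zero uniformly in $r$.

By Lemma 5(a), the lattice operators $D\mathcal G(\mu^d)$ and $D\mathcal G(\mu^d)^\top$, applied to the samples of $v$, give sequences converging to $D\mathcal G(w)v$ and $D\mathcal G(w)^\top v$. The uniform bounds extend this to every $L^2$-convergent sequence of inputs. In particular,
$$\mathcal G(\mu^d)=\int_0^1D\mathcal G(\tau\mu^d)\mu^d\,d\tau\longrightarrow\mathcal G(w)\quad\text{in }L^2.$$

Thus the cell averages of the solution of (13) satisfy (16) up to an error tending to zero in $L^1(0,t_*;L^2)$. By Gronwall's inequality, $\mu_{\Phi(t_*)}\to u(t_*)$ in $L^2$. For large $d$, it follows that $\mu_{\Phi(t_*)}\in\mathcal R$ and $\|e\|_2<\frac12$. By (15), $\Phi(t_*)\in\Omega$. Since $F$ decreases along the flow, (2) follows.

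Gradient descent is the Euler scheme for (16). Its error on bounded time intervals is $\mathcal O(\eta)=\mathcal O(1/d)$ in $L^2$. So for large $d$, $\Phi^\ell\in\Omega$ at $\ell=\lceil t_*/\eta\rceil$.

Each variable occurs in at most two unitary factors of $U$. Hence $|\partial_ig|\le2$ and $|\partial_i\partial_jg|\le4$. Since $|g-f|\le2$, each entry of the Hessian of $F$ has modulus at most $2(4+2\cdot4)=24$, and the Hessian has norm at most $24\tilde d$. For $\eta\le1/(24\tilde d)$, we therefore have $F\le F(\Phi^\ell)$ on the whole segment from $\Phi^\ell$ to $\Phi^{\ell+1}$. The iterates stay in the same component of the sublevel set, which proves (3). ∎

*Proof of Corollary 2.* The function $F$ is real analytic and periodic, so it descends to a compact torus. By Łojasiewicz's theorem, each of its gradient trajectories has finite length and converges to a critical point. Our trajectory has its limit in $\Omega$, where $F>0$ by (1). The component containing this limit projects onto a component of the sublevel set on the torus. By compactness, $F$ attains its infimum inside that component, and this gives a local minimum. A continuous path along which $F$ is nonincreasing stays in its component of the sublevel set. ∎

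## Appendix A. Proofs of Lemmas 5 and 6

Let $u\in C_c(0,1)$, and consider $Y$ as a function of one variable $s'$. Its breakpoints occur only where $Y=0$ or where $s'$ equals one of the other variables. A solution of $Y=y$ that is not a breakpoint persists, and moves continuously, when $y$ and the other variables are perturbed. So the bounded sum $\sum_{s':Y=y}u(s')$ is continuous in these parameters unless $y$ is the value of $Y$ at a breakpoint.

*Proof of Lemma 5(a).* Tensor powers of $\mu_n$ converge weakly and $Y$ is continuous. This gives the first claim. For $u\in C_c(0,1)$, both integrands in (1) are continuous functions of $r$ with values in $L^2$, by the observation above and bounded convergence. Their integrals therefore converge in $L^2$. Lemma 4 allows us to sum over $k$ and to extend to all $u\in L^2$. ∎

*Proof of Lemma 5(b).* By Lemma 4, it suffices to treat $u\in C_c(0,1)$ and one term $(k,l)$ of $S$ at a time. All integrands are bounded. So we need only their behavior, for almost every value of the remaining variables, as $y$ and the variables integrated against $p_n$ tend to $\bar s$.

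Suppose first that $l\ge2$. There is then a variable $r_1$, besides $s'$, that is integrated against $u$. The value of $Y$ at the breakpoint $s'=s$ has slope $\pm1$ in $r_1$. Its value at any breakpoint $s'=r_i$ has slope $\pm1$ in $s$. So for almost every choice of $s$ and of the variables integrated against $u$, none of these values equals $\bar s$. The integrand is continuous at the concentration point, and the term converges to its atomic counterpart.

Now let $l=1$ and $s\notin\{0,\bar s,1\}$. All $k-2$ entries of $r$ tend to $\bar s$. At $s'=\bar s$, the limiting value of $Y$ is $s$ or $2\bar s-s$, which differs from $\bar s$. Only solutions near $s'=s$ can therefore cause a discontinuity. There are two cases.

- If $s>\bar s$, then $Y=Y(r)\pm|s-s'|$ for $s'$ near $s$. Averaged over this sign, the number of nearby solutions is $1$, whatever the sign of $Y(r)-y$.
- If $s<\bar s$ and the first sign in $Y$ is negative, then $Y$ is close to $|2s-\bar s|<\bar s$, and there is no nearby solution. If the first sign is positive, then $Y=Y(r)-|s-s'|$, and there are $1+\operatorname{sgn}(Y(r)-y)$ nearby solutions.

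So the integrand differs from its value at the concentration point by
$$\tfrac12\chi_{\bar s}(s)u(s)\,\mathbb E\operatorname{sgn}(Y(r)-y)+o(1).$$
The coefficient of this term in $S$ is $\epsilon_k/(k-2)!=-\epsilon_{k-2}/(k-2)!$. Integrating and summing over $k$ gives $-\frac12\omega(\mathcal G(p_n),\rho_n)\chi_{\bar s}u$, as required. ∎

*Proof of Lemma 6.* For $k=1$, we have $Y(s)=s$. For $k\ge3$, $Y(s,\bar s,\dots,\bar s)$ equals $s$ if $s<\bar s$. If $s>\bar s$, it equals $s$ or $2\bar s-s$, each with probability $\frac12$. The coefficients of the terms with $k\ge3$ in (1) sum to $\cos m-1$. This gives $J$ and $J^\top$.

For $S$, we solve $Y(s,s',\bar s,\dots,\bar s)=\bar s$ for $s'$.

- If $s,s'<\bar s$, the only solution is $s'=s$, and it occurs with probability $\frac12$.
- If $s,s'>\bar s$, the only solution is $s'=s$, and it always occurs.
- If $s,s'$ lie on opposite sides of $\bar s$, the only solution is $s'=2\bar s-s$, and it occurs with probability $\frac12$.

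This gives $B$ for every $k\ge3$. The coefficients sum to $\bar\rho\sum_{k\ge3}\epsilon_km^{k-2}/(k-2)!=-\bar\rho\sin m$. ∎

## Appendix B. Proofs of Lemmas 7 and 8

The definition of $\mathcal G$ and the bounds for (1) apply unchanged on $[0,\infty)$. For $u\in L^1(0,\infty)$ and real $\xi$, consider the Bloch equation
$$b_1'=\xi b_2-ub_3,\qquad b_2'=-\xi b_1,\qquad b_3'=ub_1,\qquad b(\infty)=(0,0,1).\tag{17}$$
Its integral form is
$$b_1(s)=\int_s^\infty\cos(\xi(s'-s))\,u(s')b_3(s')\,ds',\qquad b_3(s)=1-\int_s^\infty u(s')b_1(s')\,ds'.$$
Iteration gives $b_1(0)=\widehat{\mathcal G(u)}(\xi)$. If $u$ has compact support, this holds for complex $\xi$ too.

*Proof of Lemma 7.* By weak continuity, we may assume that $\mu=u$ is a continuous function on $[0,1]$. Solve
$$\alpha_\pm'=\tfrac12ue^{\pm\kappa s}\beta_\pm,\qquad\beta_\pm'=-\tfrac12ue^{\mp\kappa s}\alpha_\pm,\qquad\alpha_\pm(1)=1,\quad\beta_\pm(1)=0.$$
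Iteration gives $\Pi_u(\pm\kappa)=\alpha_\pm(0)+\beta_\pm(0)$. Differentiation shows that $\alpha_+\alpha_-+\beta_+\beta_-=1$, and that
$$b_1\pm ib_2=2e^{\pm\kappa s}\alpha_\mp\beta_\pm,\qquad b_3=\alpha_+\alpha_--\beta_+\beta_-$$
solves (17) with $\xi=i\kappa$. At $s=0$, we obtain $1+b_1=(\alpha_++\beta_+)(\alpha_-+\beta_-)$. ∎

*Proof of Lemma 8.* Let $u_\nu(s)=-2\nu\operatorname{sech}(\nu s)$ on $[0,\infty)$, which has mass $-\pi$. Substitution shows that the solution of (17) is
$$b(s)=(0,0,1)-\frac{2\nu\operatorname{sech}(\nu s)}{\nu^2+\xi^2}\big(\nu\tanh(\nu s),\ \xi,\ \nu\operatorname{sech}(\nu s)\big).$$
Thus $b_1(0)=0$ for all real $\xi$, and $\mathcal G(u_\nu)=0$.

Let $u_*=u_\nu\chi_{1/2}$. As $\nu\to\infty$, we have $\|u_*-u_\nu\|_2\to0$, while both $L^1$ norms are at most $\pi$. By (4), $\|\mathcal G(u_*)\|_2\to0$. The mass of $u_*$ tends to $-\pi$, so $\Pi_{u_*}(0)\to-1$. Any sufficiently large $\nu$ works. ∎
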